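# Consistency, optimality and bias of standard errors recovered from confidence intervals for median survival

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the standard error that a meta-analyst obtains by dividing the width of a Brookmeyer-Crowley interval for median survival by $2z_{1-\alpha/2}$. McGrath et al. proved that this Wald approximation is consistent when the event time density is continuous and positive at the median. We show that, for continuous event times, it is consistent if and only if the Kaplan-Meier median is asymptotically normal, at whatever rate. For smooth distributions, it is locally asymptotically minimax, including the constant, among all functions of the reported median and limits. Its relative error is of order $n^{-1/4}$, but under continuous censoring its relative bias for the finite-sample standard error is only $\beta/n+o(1/n)$. We give $\beta$ explicitly for untransformed, log and log-minus-log intervals, and the formula agrees with published simulations. Finally, we consider common effect meta-analyses of $N$ studies with sizes of order $n$. Unless an explicit constant vanishes, the inverse-variance interval has nominal limiting coverage exactly when $N=o(n)$. For untransformed intervals, a simple correction gives nominal coverage for $N=O(n^2)$.

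***Keywords—*** meta-analysis, median survival, Brookmeyer-Crowley interval, inverse-variance weighting, higher-order asymptotics

## 1 Introduction

Reports of time-to-event studies commonly summarize each arm by a Kaplan-Meier median and a confidence interval. Pooling such medians by inverse-variance weighting requires a standard error, which must be recovered from the interval. The natural device is to treat the interval as if it were of Wald type, even though it was usually obtained by the test inversion of Brookmeyer and Crowley [2].

McGrath et al. [1] call this device the *Wald approximation* and prove that it is consistent when the density is continuous and positive at the median. Their result extends one of Ozturk and Balakrishnan [3] for uncensored data and is closely related to the quantile representations of Gijbels and Veraverbeke [4, 5] (see also Section 5.1).

However, consistency leaves the practical questions unanswered. It does not say whether another use of the three reported numbers would be more precise. It does not explain why the simulations in [1] show much more bias for log-transformed intervals than for log-minus-log intervals. Nor does it justify pooling many studies, since biases do not average out.

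In this work, we address these questions. Proposition 1 replaces the sufficient condition of [1] by a necessary and sufficient one. Proposition 2 strengthens consistency to optimality, and Proposition 3 gives the leading term of the bias. Proposition 4 determines how many studies can be pooled and provides a corrected estimator. We then compare the formulas with the simulations of [1].

## 2 Methods

### 2.1 Standard meta-analytic methods

Suppose that $N$ independent one-group studies share a median $m$. Study $i$ has size $n_i$ and supplies an estimate $\hat m_i$ with estimated standard error $\hat s_i$. The common effect analysis uses
$$
\hat\theta=\frac{\sum_i w_i\hat m_i}{\sum_i w_i},\qquad \widehat{\rm SE}(\hat\theta)=\Big(\sum_i w_i\Big)^{-1/2},\qquad w_i=\hat s_i^{-2},
$$
and the interval $\hat\theta\pm z\,\widehat{\rm SE}(\hat\theta)$. Throughout, $z=z_{1-\alpha/2}$ with $\alpha\in(0,1)$ fixed.

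### 2.2 Wald approximation-based approach

#### 2.2.1 Study level

**Setting.** Let $T_1,\dots,T_n$ be i.i.d. positive event times with distribution function $F=1-S$ and median $m=\inf\{t:S(t)\le 1/2\}$. The censoring times $C_k$ are i.i.d. and independent of the event times. We observe $Y_k=\min(T_k,C_k)$ and $\delta_k=I(T_k\le C_k)$. Each result uses some of the following conditions.

- **(A)** $F$ is continuous, and there is a $\nu$ with $S(\nu)<1/2$ and $P(Y_1\ge\nu)>0$.
- **(B)** $F$ and the censoring distribution function are four times continuously differentiable near $m$, and $f(m)=F'(m)>0$.
- **(C)** On some subinterval of $(0,m)$, the event and censoring times have densities bounded away from zero and infinity.

Let $\hat S_n$ be the Kaplan-Meier estimator, $\hat m_n=\inf\{t:\hat S_n(t)\le1/2\}$ its median, and $\hat\sigma_n^2(t)/n$ the Greenwood variance. Let $g$ be the identity, log or log-minus-log transformation. The Brookmeyer-Crowley limits $L_n$ and $U_n$ are the infimum and supremum of
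$$
\Big\{t:\ 0<\hat S_n(t)<1,\ \ |g(\hat S_n(t))-g(1/2)|\le z\,|g'(\hat S_n(t))|\,\hat\sigma_n(t)/\sqrt n\Big\},\tag{1}
$$
and the Wald approximation is
$$
\hat s_n=\frac{U_n-L_n}{2z}.
$$
So that moments exist, we cap $\hat m_n$ at $\nu$, restrict (1) to $t\le\nu$, and use $[0,\nu]$ if the set is empty. With probability tending to one, these conventions change nothing (Section S1.3).

Write $\Lambda=-\log S$, $Q(x)=\inf\{t:\Lambda(t)\ge x\}$ and $x_0=\log2$, so that $m=Q(x_0)$. Put
$$
y(x)=P\{Y_1\ge Q(x)\},\qquad v(x)=\int_0^x y^{-1},\qquad J(x)=\int_0^x y^{-2},
$$
with $v_0=v(x_0)$ and $J_0=J(x_0)$. The asymptotic variance of $\sqrt n\,\hat S_n(m)$ is $\sigma^2(m)=v_0/4$.

**Consistency.** The first result needs no density.

**Proposition 1.** *Assume (A), and let $a_n$ be any positive constants. The following are equivalent:*

*(a) $\hat s_n/a_n\xrightarrow{p}1$;*

*(b) $(\hat m_n-m)/a_n\xrightarrow{d}\mathrm{Normal}(0,1)$;*

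*(c) $\sqrt n\{F(m+a_nt)-1/2\}\to\sigma(m)t$ for every real $t$.*

*In particular, $\sqrt n\,\hat s_n$ converges in probability to a positive finite constant if and only if $F$ has a positive finite derivative at $m$. The limit is then $\sigma(m)/F'(m)$.*

This contains Proposition 1 of [1]. It also covers other rates: a density with a logarithmic pole at $m$ gives $a_n$ of order $(\sqrt n\log n)^{-1}$. The proof is in Section S2 of the Supplementary Material. For necessity, the idea is that a stable width forces $Q$ to have nearly equal increments over equally long intervals near $x_0$.

**Precision.** Under (B), define
$$
v_1=v'(x_0)=\frac1{P(Y_1\ge m)},\quad v_2=v''(x_0),\quad q=Q'(x_0)=\frac1{2f(m)},\quad k_j=\frac{Q^{(j)}(x_0)}{q}\ \ (j=2,3).
$$
Let $V=q^2v_0=\sigma^2(m)/f^2(m)$, and let $\bar s_n=\sqrt{V/n}$ be the asymptotic standard error.

To compare estimators, we perturb the model by applying the map
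$$
t\mapsto e^{\mu}m\,(t/m)^{c_h},\qquad c_h=1+hn^{-1/4},
$$
to the event times, the censoring times and $\nu$. The asymptotic standard error becomes $\bar s_n(h,\mu)=c_he^\mu\bar s_n$. We write $E_{h,\mu}$ for expectation in the perturbed model.

**Proposition 2.** *Assume (A) and (B), and let $\gamma^2=v_1/(2z\sqrt{v_0})$.*

*(a) $n^{1/4}(\hat s_n/\bar s_n-1)\xrightarrow{d}\mathrm{Normal}(0,\gamma^2)$, with convergence of all moments, and this variable is asymptotically independent of $\sqrt n(\hat m_n-m)$.*

*(b) Let $\ell\ge0$ be bounded, continuous and nondecreasing on $[0,\infty)$, and let $Z$ be standard normal. Every sequence $\tilde s_n$ of measurable functions of $(L_n,\hat m_n,U_n)$ satisfies*
$$
\lim_{K\to\infty}\liminf_{n\to\infty}\sup_{|h|\le K,\ |\mu|\le n^{-1/3}}E_{h,\mu}\,\ell\Big(n^{1/4}\Big|\frac{\tilde s_n}{\bar s_n(h,\mu)}-1\Big|\Big)\ \ge\ E\,\ell(\gamma|Z|).
$$
*Equality holds for the Wald approximation.*

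The competitors in (b) may depend on $n$, on $g$, and even on the unperturbed model. Thus the asymmetry of the reported interval cannot be exploited to gain first-order precision. The proof is in Section S3. Its main step is convergence in total variation of the two half-widths, since weak convergence gives no control over arbitrary functions of them.

**Bias.** The transformation enters the bias through two constants.

| Transformation | $\psi_2$ | $\psi_3$ |
|---|---|---|
| None | $-1/2$ | $1/3$ |
| Log | $0$ | $0$ |
| Log-minus-log | $-1/(2x_0)$ | $2/(3x_0^2)$ |

We also set $\eta=v_1-v_0+k_2v_0$ and
$$
\omega=\int_0^{x_0}\Big(\frac1{y^3}+\frac{4J}{y}\Big)-v_0^2-v_1(2J_0+v_0^2)+v_0v_1^2 .
$$

**Proposition 3.** *Under (A), (B) and (C), we have $E\hat m_n=m+q\eta/(2n)+o(n^{-3/2})$ and*
$$
\frac{E\hat s_n}{\sqrt{\operatorname{Var}\hat m_n}}=1+\frac\beta n+o(n^{-1}),
$$
*where*
$$
\beta=z^2\Big\{\frac{v_1^2}{8v_0}+\frac{v_2}4+\frac{(3\psi_2+k_2)v_1}2+\Big(\psi_3+k_2\psi_2+\frac{k_3}6\Big)v_0\Big\}-\frac{\eta^2}{4v_0}-\frac{v_1^2}{24v_0}-\frac{\omega}{8v_0^2}.\tag{2}
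$$

The denominator is the exact finite-sample standard error, which is the benchmark in the simulations of [1]. The proof is in Section S4. It treats the three reported numbers as stopping times. The difficulty is that the Kaplan-Meier curve overshoots each boundary by part of a jump, and one jump is larger than the term we seek by a factor of $\sqrt n$. We show that censoring makes the overshoot uniform to high accuracy, so that its leading effects at the two limits cancel.

*Remark 1.* Condition (C) cannot be dropped. Without censoring, the limits are order statistics whose ranks differ by a nonrandom integer $j_n$. The usual moment expansions for order statistics then give a ratio of $j_n/(z\sqrt n)+O(n^{-1})$. The fractional parts of $z\sqrt n$ are dense in $[0,1]$, so the relative bias is of order $n^{-1/2}$ along a subsequence. Censoring therefore improves the order of the bias.

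#### 2.2.2 Meta-analytic level

Let $n\to\infty$ and $N\to\infty$, with $n\le n_i\le Cn$ and $N\le n^C$ for some constant $C$. Each study follows one of finitely many models that satisfy (A), (B) and (C) and have median $m$. A subscript $i$ now refers to study $i$. Define
$$
\kappa=q\Big(\frac{J_0}{v_0}-\frac32v_1-\frac32k_2v_0\Big).
$$
Since $J_0\le v_0v_1$, we have $\kappa<0$ whenever $k_2\ge0$, that is, whenever the hazard has a nonpositive derivative at $m$. We also define a corrected estimator, which uses the asymmetry of each interval:
$$
\tilde m_i=\hat m_i-\frac{U_i+L_i-2\hat m_i}{2z^2},\qquad
\tilde\theta=\frac{\sum_i n_i\tilde m_i}{\sum_i n_i},\qquad
\widehat{\rm SE}(\tilde\theta)=\frac{(\sum_i n_i^2\hat s_i^2)^{1/2}}{\sum_i n_i}.\tag{3}
$$

**Proposition 4.** *(a) There are variables $Z_n\xrightarrow{d}\mathrm{Normal}(0,1)$ such that*
$$
\frac{\hat\theta-m}{\widehat{\rm SE}(\hat\theta)}=\{1+o_p(1)\}\Big\{Z_n+\frac{\sum_i\kappa_i/V_i+o(N)}{(\sum_i n_i/V_i)^{1/2}}\Big\}.
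$$
*The coverage of the inverse-variance interval therefore tends to $1-\alpha$ if $N/n\to0$. If $N^{-1}\sum_i\kappa_i/V_i$ is bounded away from zero, this condition is also necessary, and the coverage tends to zero when $N/n\to\infty$.*

*(b) If the studies report untransformed intervals and $N=O(n^2)$, then $(\tilde\theta-m)/\widehat{\rm SE}(\tilde\theta)\xrightarrow{d}\mathrm{Normal}(0,1)$.*

The proof is in Section S5. The constant $\kappa$ combines the bias of each median with its covariance with its own weight.

*Remark 2.* For any of the three transformations, the proof gives
$$
E\tilde m_i-m=-(1+2\psi_2)\,qv_0/(2n_i)+o(n^{-3/2}),
$$
with the constants of study $i$. The leading term vanishes for untransformed intervals.

## 3 Comparison with simulations

We ran no new simulations, and instead evaluate (2) in a design of [1] where it has a closed form. The event and censoring times are exponential with means 40 and 60, and $\alpha=0.05$. Then $y(x)=e^{-5x/3}$ on the relevant range, $k_2=k_3=0$, and
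$$
v_0=1.305,\quad v_1=3.175,\quad v_2=5.291,\quad J_0=2.724,\quad \omega=0.823 .
$$
This gives $\beta=0.26$ with no transformation, $7.74$ with the log transformation, and $1.50$ with the log-minus-log transformation.

**Table 1.** Relative bias (%) of the Wald approximation. The simulated values, based on 1000 data sets, are from Section 4.1 of the supplement to [1].

| Interval | Source | $n=50$ | $n=100$ | $n=250$ | $n=1000$ |
|---|---|---|---|---|---|
| Log | Formula (2) | 15.5 | 7.7 | 3.1 | 0.8 |
| | Simulated | 12 | 10 | 3 | 1 |
| Log-minus-log | Formula (2) | 3.0 | 1.5 | 0.6 | 0.1 |
| | Simulated | 4 | 1 | 1 | 0 |

The formula reproduces both the size of the bias and the gap between the transformations.

In the same design, $\kappa=-107$ and $q\eta/2=37$. At the mean study size of 525 used in [1], these constants suggest a pooled bias of $-0.20$ with estimated weights and $0.07$ with the true weights. Table 1 of [1] reports $-0.13$ and $0.08$. This comparison is rougher, because those simulations also include uniform censoring and bootstrap intervals, but the reversal of sign is as predicted.

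## 4 Application

In the lung cancer meta-analysis of [1], the experimental arms had 228 participants on average. Writing $p=P(C_1\ge m)$, we have $v_1=2/p$ and $v_0\le1/p$, so $\gamma^2\ge1/z$ under any censoring. For an arm of average size, the asymptotic relative standard deviation $\gamma n^{-1/4}$ is therefore at least 18%. Proposition 2 indicates that this imprecision comes from the reporting format and cannot be removed by a better formula.

## 5 Discussion

The Wald approximation is consistent exactly when the median estimator is asymptotically normal, and in smooth models it makes optimal use of the reported numbers. Its bias is much smaller than its random error. Its correlation with the median matters once the number of studies is comparable to their size.

### 5.1 Related methods

Without censoring, the equivalence of (b) and (c) in Proposition 1 goes back to Smirnov [6]. Paul and Kuchibhotla [7] give finite-sample bounds for the width of the order statistic interval. They also show that the scaled width has a nondegenerate limit at power-type singularities and at jumps of the density. Proposition 1 assumes no local form for $F$ and allows censoring.

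Asymptotic normality of interval widths belongs to the classical theory of sequential intervals; see Geertsema [8] and, for censored quantiles, [4, 5]. We claim no novelty for the normal limit in Proposition 2(a), and prove it because the later results need it. Width-based standard errors for uncensored medians are compared in [9, 10]. Edgeworth expansions are available for studentized sample quantiles [11] and for the studentized Kaplan-Meier estimator [12]. We are not aware of earlier versions of Propositions 2(b), 3 or 4.

Several of our tools come from elsewhere. Combining optional stopping with an overshoot calculation is the method of nonlinear renewal theory [13]. The linearization of the Greenwood sum in Section S1 appears in Rodenkirchen [14]. The last step of Section S3 is the usual Hájek-Le Cam argument [15]. Law et al. [16] identify precision-weighted bias as the relevant quantity for common effect meta-analysis, and $\kappa/n$ is its leading term here. Pooling medians with prespecified weights is studied in [17].

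### 5.2 Limitations and future work

Our results are asymptotic. They exclude tied event times, bootstrap intervals, and designs in which the upper limit is often not reached. Proposition 4 concerns one-group common effect analyses. In two-group analyses the biases may partly cancel, and random effects weights need a separate treatment. We have not found a complete correction for transformed intervals.

### 5.3 Conclusions and recommendations

When only a median and its limits are available, the Wald approximation is an asymptotically optimal way to recover the standard error. Analysts should record which transformation each study used, since it can change the bias severalfold. When many studies of modest size report untransformed intervals, (3) is an alternative to inverse-variance weighting that is valid over a much wider range of $N$.

---

# Supplementary Material

## S1 Kaplan-Meier estimation on the cumulative hazard scale

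Only (A) is assumed in this section.

### S1.1 Setup and notation

Replace every time $t$ by $\Lambda(t)$. The event times become standard exponential. Almost surely $T_k=Q(\Lambda(T_k))$, and the indicators and the risk sets at event times are unchanged. On $[0,\bar x]$, where $\bar x=\Lambda(\nu)>x_0$, let $D(x)$ count the observed events and let $R(x)$ be the number at risk. Then $D-\int R\,dx$ is a martingale.

An event is *negligible* if its probability is $O(n^{-p})$ for every $p$. We write $X_n=O_*(b_n)$ if $\|X_n\|_p=O(b_n)$ for every finite $p$, and define $o_*$ similarly. A sequence that is both $O_*(b_n)$ and $o_p(b_n)$ is $o_*(b_n)$. All variables whose moments we take are bounded by a power of $n$. Negligible events therefore do not affect the expansions, and pathwise statements are understood to hold outside them. The letters $c,C$ denote positive constants.

The event $R(\bar x)<ny(\bar x)/2$ is negligible. In all denominators we read $R$ as $\max\{R,ny(\bar x)/2\}$. Define
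$$
A(x)=-\int_0^x\log(1-1/R)\,dD,\qquad G(x)=\int_0^x\frac{dD}{R(R-1)},\qquad M(x)=\int_0^x\frac{dD-R\,dt}{R},
$$
together with $\Gamma=nG-v$ and $H=R/(ny)-1$. Thus $A=-\log\hat S_n$, $G$ is the Greenwood sum, and $M$ is a martingale with jumps $O(1/n)$ and $d\langle M\rangle\le C\,dx/n$. Expanding the logarithm, and using $dG=(dM+dx)/(R-1)$, gives
$$
A(x)=x+M(x)+\tfrac12G(x)+O(n^{-2}),\tag{S1}
$$
$$
\Gamma(x)=\int_0^x\frac{n}{R-1}\,dM+\int_0^x\Big(\frac n{R-1}-\frac1y\Big)dt.\tag{S2}
$$

We use the Burkholder-Rosenthal inequality: for $p\ge2$, a martingale $X$ started at zero with jumps bounded by $j$ satisfies $\|\sup|X|\|_p\le C_p(\|\langle X\rangle^{1/2}\|_p+j)$. Together with the Dvoretzky-Kiefer-Wolfowitz inequality, it shows that $\sup|H|$, $\sup|M|$ and $\sup|\Gamma|$ are $O_*(n^{-1/2})$.

Let $D_1,R_1$ be the processes of a single subject, and put $\mathcal M[\varphi]=\int_0^{x_0}\varphi\,(dD_1-R_1dx)$. By the same inequalities, $M(x_0)$ and $\Gamma(x_0)$ are, up to $O_*(1/n)$, averages of $n$ independent copies of the bounded centered variables
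$$
\mathcal M[y^{-1}]\qquad\text{and}\qquad\mathcal M[y^{-2}]-\int_0^{x_0}(R_1-y)\,y^{-2}.
$$
For $x,x'\le x_0$ we have
$$
E\mathcal M[\varphi]\mathcal M[\tilde\varphi]=\int_0^{x_0}\varphi\tilde\varphi y,\qquad ER_1(x)\mathcal M[\varphi]=-y(x)\int_0^x\varphi,\qquad ER_1(x)R_1(x')=y(x\vee x').
$$
Hence $nE\Gamma(x_0)M(x_0)\to J_0+v_0^2/2$ and $nE\Gamma(x_0)^2\to\int_0^{x_0}(y^{-3}+4J/y)-v_0^2$. Put $\zeta=\Gamma(x_0)-v_1M(x_0)$, where $v_1=1/y(x_0)$, and $\chi=J_0+v_0^2/2-v_0v_1$. Then $E\zeta=O(1/n)$ and
$$
nEM(x_0)^2\to v_0,\quad nEH(x_0)M(x_0)\to-v_0,\quad nE\zeta M(x_0)\to\chi,\quad nE\zeta^2\to\omega.\tag{S3}
$$
Also $\sqrt nM(x_0)\xrightarrow{d}\mathrm{Normal}(0,v_0)$, with convergence of all moments.

### S1.2 The reported numbers as stopping times

The inequality in (1) reads $|\rho(A)|\le z\sqrt G$, where $\rho(a)$ equals $e^{a-x_0}-1$, $a-x_0$ or $a\log(a/x_0)$ for the three transformations. Inverting $\rho$ near $x_0$ gives
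$$
\psi(t):=\rho^{-1}(t)-x_0=t+\psi_2t^2+\psi_3t^3+O(t^4),
$$
with the constants tabulated in Section 2.2.1.

For $u\in\{-z,0,z\}$, put $B_u=A-\psi(u\sqrt G)$. Let $\tau_u$ be the first time that $B_u\ge x_0$, with strict inequality when $u=z$, capped at $\bar x$. Write
$$
d_u=\tau_u-x_0,\quad s_u=u\sqrt{v_0/n},\quad M_u=M(\tau_u),\quad\Delta_u=nG(\tau_u)-v_0,\quad\xi_u=B_u(\tau_u)-x_0 .
$$
We call $\xi_u$ the overshoot.

**Lemma 1.** *Outside a negligible event, $\tau_{-z}<\tau_0<\tau_z<\bar x$ and $(L_n,\hat m_n,U_n)=(Q(\tau_{-z}),Q(\tau_0),Q(\tau_z))$. Moreover, $\xi_u=O_*(1/n)$, both $d_u$ and $\Delta_u$ are $O_*(n^{-1/2})$, and*
$$
d_u+M_u=\psi\big(u\sqrt{G(\tau_u)}\big)-\tfrac12G(\tau_u)+\xi_u+O_*(n^{-2})=s_u+O_*(n^{-1}),\tag{S4}
$$
$$
M_u=M(x_0)+O_*(n^{-3/4}),\qquad\Gamma(\tau_u)=\Gamma(x_0)+O_*(n^{-3/4}).\tag{S5}
$$

*Proof.* We have $A\le C$ and $A/n\le G\le CA/n$. Any point of (1) therefore has $A=x_0+O(n^{-1/2})$. For the log-minus-log transformation, this uses that $\sqrt{na}\log(x_0/a)\to\infty$ uniformly over $1/n\le a\le x_0/2$. Thus (1) is the set where $B_{-z}\ge x_0\ge B_z$.

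The jumps of $B_u$ are $O(1/n)$. Once $A\ge x_0/2$, each event changes $\psi(u\sqrt G)$ by $O(n^{-3/2})$ and so increases $B_u$ by at least $1/(2n)$. In that range the three processes are separated by at least $cn^{-1/2}$. By (S1), $B_u(x)=x+M(x)+O(n^{-1/2})$, so each crosses $x_0$ before $\bar x$. These facts give the first assertion and the bounds on $\xi_u$ and $d_u$.

Since $v$ is Lipschitz, $\Delta_u=O_*(n^{-1/2})$. Evaluating (S1) at $\tau_u$ gives (S4). For (S5), apply the Burkholder-Rosenthal inequality between the stopping times $\tau_u\wedge x_0$ and $\tau_u\vee x_0$. There the predictable variations of $M$ and of the first term of (S2) are $O_*(n^{-3/2})$, while the second term of (S2) changes by $O_*(1/n)$. ∎

### S1.3 Times beyond $\nu$

Consider the unrestricted estimators at any time with $\hat S_n>0$. Then $G\le\sum_{r\ge2}1/\{r(r-1)\}=1$. Also, $\hat S_n^2G$ is at most the sum of the squared jumps of $\hat S_n$, and hence at most its largest jump. That jump is $o_p(1)$, because $S$ is continuous and $\sup_{t\le\max_kY_k}|\hat S_n(t)-S(t)|\xrightarrow{p}0$ [19].

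At a point $t>\nu$ of (1), the inequality $\rho(A)\le z$ bounds $A$ from above, so $G=o_p(1)$ uniformly over such points. But $\rho(A)\ge\rho(\bar x)+o_p(1)$ there, and $\rho(\bar x)>0$. With probability tending to one, no such point exists.

## S2 Proof of Proposition 1

Let $h_n=\sqrt{v_0/n}$ and $Q_n(t)=\{Q(x_0+h_nt)-m\}/a_n$. The function $Q_n$ is nondecreasing and vanishes at zero. By Lemma 1,
$$
d_u/h_n=Z_n+u+o_p(1),\qquad Z_n=-M(x_0)/h_n\xrightarrow{d}\mathrm{Normal}(0,1).
$$
We show that each of (a), (b) and (c) is equivalent to
$$
Q_n(t)\to t\quad\text{for every }t.\tag{S6}
$$

Since $Q(x)\le t$ exactly when $x\le\Lambda(t)$, (S6) is equivalent to $\{\Lambda(m+a_nt)-x_0\}/h_n\to t$ for every $t$. This is (c). By monotonicity the convergence in (S6) is locally uniform, so (S6) implies (a) and (b).

Suppose (b) holds. If $Q_n(t)>t+\epsilon$ along a subsequence, then along it
$$
P\{Q_n(d_0/h_n)\le t+\epsilon\}\le P(d_0/h_n<t)\to\Phi(t)<\Phi(t+\epsilon),
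$$
which contradicts (b). The case $Q_n(t)<t-\epsilon$ is symmetric, so (S6) holds.

Suppose (a) holds, and write $Q_n[I]$ for the increment of $Q_n$ over a compact interval $I$. The random interval $[d_{-z}/h_n,d_z/h_n]$ contains any fixed $I$ with $|I|<2z$ with probability bounded away from zero for large $n$. Likewise, it lies in any fixed $I'$ with $|I'|>2z$ with probability bounded away from zero. Therefore
$$
\limsup Q_n[I]\le2z\le\liminf Q_n[I']\qquad\text{if }|I|<2z<|I'|.\tag{S7}
$$
Now let $|I|<|I'|$ be arbitrary. Choose $r$ with $r|I|<2z<r|I'|$, and put $n'=\lfloor r^2n\rfloor$ and $r_n=h_n/h_{n'}\to r$. The normalizing constants cancel in the ratio, so
$$
Q_n[I]/Q_n[I']=Q_{n'}[r_nI]/Q_{n'}[r_nI'].
$$
Applying (S7) to a slight enlargement of $rI$ and a slight contraction of $rI'$ gives $\limsup Q_n[I]/Q_n[I']\le1$.

By (S7), the $Q_n$ are locally bounded. By Helly's theorem, every subsequence has a further subsequence with a finite pointwise limit $Q_\infty$. This limit satisfies $Q_\infty[I]\le Q_\infty[I']$ whenever $|I|<|I'|$. Taking $I'$ small around a continuity point shows that $Q_\infty$ has no jumps. Its increments then depend only on length, so it is linear, and (S7) makes its slope one. This proves (S6).

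Finally, take $a_n=a/\sqrt n$. By the monotonicity of $F$, (c) then says exactly that $F'(m)$ exists and equals $\sigma(m)/a$. ∎

## S3 Proof of Proposition 2

### S3.1 Part (a)

Consider the variables
$$
\sqrt n\,M_0,\qquad n^{1/4}(M_0-M_{-z})/s_z,\qquad n^{1/4}(M_z-M_0)/s_z .
$$
They are terminal values of integrals of predictable processes with respect to $M$, with jumps $O(n^{-1/4})$. By Lemma 1, both $\tau_0-\tau_{-z}$ and $\tau_z-\tau_0$ equal $s_z\{1+o_p(1)\}$. On these intervals $d\langle M\rangle=\{v_1+o_p(1)\}dx/n$. The three predictable variations thus tend in probability to $v_0$, $2\gamma^2$ and $2\gamma^2$, and the covariations tend to zero. By Rebolledo's central limit theorem [18, Theorem II.5.1], the variables converge jointly to independent centered normals with these variances.

By (S4) and Taylor's formula,
$$
\hat m_n-m=-qM_0+O_*(n^{-1}),
$$
$$
\hat m_n-L_n=q\{s_z-(M_0-M_{-z})\}+O_*(n^{-1}),\qquad U_n-\hat m_n=q\{s_z-(M_z-M_0)\}+O_*(n^{-1}).\tag{S8}
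$$
Since $qs_z=z\bar s_n$, the joint limit follows. By (S5), $\hat s_n/\bar s_n-1=O_*(n^{-1/4})$, which gives convergence of moments.

### S3.2 Convergence in total variation

By (S8),
$$
W_n=n^{1/4}\Big(\frac{m\log(\hat m_n/L_n)}{z\bar s_n}-1,\ \frac{m\log(U_n/\hat m_n)}{z\bar s_n}-1\Big)
$$
converges weakly to $W\sim\mathrm{Normal}(0,2\gamma^2I_2)$. We show that it converges in total variation.

Use the time scale $\log(t/m)$ and put $\epsilon_n=n^{-2/5}$. On $[-\epsilon_n,\infty)$, replace the event and censoring hazards by their values at zero. On $[-\epsilon_n,\epsilon_n]$ this changes their square roots by $O(\epsilon_n)$. That remains true if the censoring hazard vanishes at zero, since it then has a minimum there and is $O(\epsilon_n^2)$.

For one subject followed until $\epsilon_n$, the two models are thus at squared Hellinger distance $O(\epsilon_n^3)$. Since $n\epsilon_n^3\to0$, the samples followed until $\epsilon_n$ are at total variation distance $o(1)$. All three crossings occur in $(-\epsilon_n,\epsilon_n)$ with probability tending to one, so we may work in the modified model.

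Condition on the history up to $-\epsilon_n$ and on the ordered sequence of later indicators. This fixes the ranks of the three crossings. Because the hazards are constant, the later spacings remain independent exponentials with rates at most $Cn$. With probability tending to one, consecutive crossings are at least $c\sqrt n$ ranks apart.

On that event, the coordinates of $W_n$ are conditionally independent, and each is an affine function of a sum of independent exponentials. Each has a log-concave density and variance at least $cn^{3/2}\cdot\sqrt n\cdot n^{-2}=c$. A log-concave density is unimodal and is bounded by the reciprocal of its standard deviation. A unimodal density $p$ satisfies $\|p(\cdot+t)-p\|_1\le2|t|\sup p$. Removing the conditioning, we obtain
$$
d_{\rm TV}(W_n,W_n+t)\le C|t|+o(1)\qquad\text{uniformly in }t\in\mathbb R^2 .
$$
Let $Z'$ be an independent standard normal vector. Then $d_{\rm TV}(W_n,W_n+\epsilon Z')\le C\epsilon+o(1)$. For fixed $\epsilon$, weak convergence and Scheffé's lemma give $d_{\rm TV}(W_n+\epsilon Z',W+\epsilon Z')\to0$. Letting $\epsilon\to0$ proves the claim.

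### S3.3 Part (b)

The reported triple is equivalent to the pair $(\log(\hat m_n/m),W_n)$. The law of this pair under $(h,\mu)$ is the law of
$$
\big(\mu+c_h\log(\hat m_n/m),\ \ c_hW_n+(h,h)\big)
$$
under the original model.

Put $\tilde h=n^{1/4}(\tilde s_n/\bar s_n-1)$. For $|h|\le K$ and $|\mu|\le n^{-1/3}$, we have $n^{1/4}(c_he^\mu-1)=h+o(1)$. Since $\ell$ is continuous with a finite limit at infinity, the loss is uniformly $\ell(|\tilde h-h|)+o(1)$.

Now average over $\mu$ uniform on $[-n^{-1/3},n^{-1/3}]$. Because $\log(\hat m_n/m)=o_p(n^{-1/3})$, replacing the first coordinate by $\mu$ changes the joint law by $o(1)$ in total variation. By Section S3.2, the data are then within $o(1)$ of $W+(h,h)$ together with an independent variable whose law is free of $h$. This holds uniformly for $|h|\le K$.

In this Gaussian model, give $h$ a $\mathrm{Normal}(0,\varsigma^2)$ prior. The posterior is normal with variance $\gamma_\varsigma^2=(\gamma^{-2}+\varsigma^{-2})^{-1}$, so by Anderson's lemma the Bayes risk is $E\ell(\gamma_\varsigma|Z|)$. The maximal risk of any estimator over $|h|\le K$ is therefore at least
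$$
E\ell(\gamma_\varsigma|Z|)-P(\varsigma|Z|>K)\sup\ell .
$$
Letting $K\to\infty$ and then $\varsigma\to\infty$ gives the lower bound.

By the mean value theorem, the perturbation multiplies $\hat s_n$ by $c_he^\mu\{1+O_p(n^{-1/2})\}$, uniformly in $(h,\mu)$. Part (a) then gives equality for the Wald approximation. ∎

## S4 Proof of Proposition 3

Fix $u$ and drop it from $\tau,d,s,\Delta,\xi$ and $B$. Put $\lambda=v_1/(2v_0)$.

### S4.1 Preliminaries

By Lemma 1 and (B),
$$
\Delta=v_1d+\tfrac12v_2d^2+\Gamma(\tau)+O_*(n^{-3/2})=v_1s+\zeta+o_*(n^{-1/2}).\tag{S9}
$$
Since $y$ is continuous at $x_0$, asymptotic equicontinuity of the empirical process gives $H(x)=H(x_0)+o_*(n^{-1/2})$ uniformly over $x$ within $O_*(n^{-1/2})$ of $x_0$.

**Lemma 2.** *We have $EM_u=0$. With errors $o(n^{-1})$,*
$$
E\Delta M_u=\frac\chi n,\qquad E\Delta^2=v_1^2s^2+\frac\omega n,\qquad E\Gamma(\tau)=\frac{2J_0-v_0-v_0v_1}n .
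$$
*With errors $o(n^{-2})$,*
$$
EM_u^2=\frac{v_0+E\Delta}n-\frac{J_0}{n^2},\qquad EM_u^3=\frac{3\chi-2J_0}{n^2}.
$$

*Proof.* Optional stopping gives $EM_u=0$. The next two formulas follow from (S3), (S5) and (S9).

At $\tau$, the first term of (S2) has mean zero, and the second equals
$$
\int_0^{x_0}\frac1y\Big(-H+H^2+\frac1{ny}\Big)-v_1H(x_0)\,d+o_*(n^{-1}).
$$
Here $EH=0$ and $EH^2=(1-y)/(ny)$. By (S3) and Lemma 1, $EH(x_0)d=v_0/n+o(1/n)$. This gives $E\Gamma(\tau)$.

Up to negligible terms, $EM_u^2=E\int_0^\tau dx/R$ and $EG(\tau)=E\int_0^\tau dx/(R-1)$. The second exceeds the first by $J_0/n^2+o(n^{-2})$, which gives $EM_u^2$.

Finally, Itô's formula shows that $M^3-3M[M]+2\int R^{-3}dD$ is a martingale. We have $[M]=G+O(n^{-2})$, $EM_uG(\tau)=E\Delta M_u/n$, and $E\int_0^\tau R^{-3}dD=J_0/n^2+o(n^{-2})$. Optional stopping gives $EM_u^3$. ∎

**Lemma 3.** *We have*
$$
E\xi=\frac{v_1+(v_2-\lambda v_1)s}{2n}+o(n^{-3/2}).
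$$
*With errors $o(n^{-2})$,*
$$
E\xi M_u=\frac{v_0(v_1-v_2)}{2n^2},\qquad E\xi M_u^2=\frac{v_0v_1}{2n^2},\qquad E\xi^2=\frac{v_1^2}{3n^2}.
$$

*Proof.* We condition on all of the data except a few early indicators, and show that these alone make the overshoot nearly uniform.

*Step 1: selecting the indicators.* By (C), there is an interval $[x_1,x_2]\subset(0,x_0)$ on which the observed times have no atoms and $P\{\delta_1=1\mid\Lambda(Y_1)=x\}\in[c,1-c]$. Fix $y(x_2)<p_1<p_2<y(x_1)$ and a small $\epsilon>0$.

For each integer $j\ge0$ with $2^j\le\epsilon n$, choose $\lceil\log^2n\rceil$ pairs $\{r,r+2^j\}$ of integers in $[p_1n,p_2n]$. All the pairs can be taken disjoint, since their union $\mathcal R$ has only $O(\log^3n)$ elements. Outside a negligible event determined by the observed times, each $r\in\mathcal R$ is the number at risk at exactly one observation in $[x_1,x_2]$. Call its indicator $\delta^{(r)}$, and set $\delta^{(r)}=0$ if there is no such observation.

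Let $\mathcal G$ be generated by all observed times and all other indicators. Given $\mathcal G$, the selected indicators are independent with success probabilities in $[c,1-c]$.

Let $G^\circ,B^\circ,M^\circ$ be computed with the selected indicators set to zero, which leaves $R$ unchanged. Define
$$
\tau^\circ=\inf\{x\ge x_2:B^\circ(x)\ge x_0-n^{-1}\log^4n\}\wedge\bar x .
$$
This is a stopping time, and it is $\mathcal G$-measurable. Since $|B-B^\circ|\le Cn^{-1}\log^3n$, we have $\tau^\circ<\tau$. As in Lemma 1, $\tau^\circ-x_0=s-M(x_0)+o_*(n^{-1/2})$ and $M^\circ(\tau^\circ)=M(x_0)+o_*(n^{-1/2})$.

*Step 2: the overshoot as a fractional part.* On $[\tau^\circ,\tau]$, both $nG$ and $nG^\circ$ are within $n^{-2/5}$ of $v_0$. In this range, the derivative of $\psi(u\sqrt G)$ with respect to $G$ is $ns/(2v_0)+O(n^{1/10})$. Including one more event with $r$ at risk therefore changes $B$ by $\phi(r)+O(n^{-19/10})$, where
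$$
\phi(r)=\frac1r-\frac{ns}{2v_0r^2}.
$$
Let $\phi^\circ=\phi(R(\tau^\circ))$, which is $\mathcal G$-measurable and of exact order $1/n$.

There are $O(\log^4n)$ events in $(\tau^\circ,\tau]$, since each increases $B$ by at least $1/(2n)$. Given the observed times, the indicators are independent, and by (B) their success probabilities near $x_0$ are bounded below. A run of $\log^2n$ censored observations there is thus negligible. Consequently $R$ varies by $O(\log^6n)$ on $[\tau^\circ,\tau]$, and every jump of $B$ in $(\tau^\circ,\tau]$ is $\phi^\circ+O(n^{-19/10})$.

Let $\vartheta\in[0,1)$ be the fractional part of
$$
\frac1{\phi^\circ}\Big\{B^\circ(\tau^\circ)-x_0+\sum_{r\in\mathcal R}\delta^{(r)}\phi(r)\Big\}.
$$
We have shown that, for some integer $l$,
$$
\xi=\phi^\circ(\vartheta+l)+O(n^{-9/5}),\qquad0\le\xi\le\phi^\circ+O(n^{-9/5}).\tag{S10}
$$

*Step 3: equidistribution.* For an integer $1\le k\le\epsilon n$, choose $j$ with $\epsilon/2\le k2^j/n\le\epsilon$. For each pair at this scale, $k\{\phi(r)-\phi(r+2^j)\}/\phi^\circ$ lies in $[c\epsilon,C\epsilon]$, with $c,C$ independent of $\epsilon$. We take $\epsilon$ so small that $C\epsilon<1/2$. At least one member $r'$ of each pair then has $k\phi(r')/\phi^\circ$ at distance at least $c\epsilon/2$ from the integers.

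The conditional characteristic function of $\vartheta$ factors over the selected indicators, and each such member contributes a factor whose modulus is bounded away from one. Hence
$$
|E(e^{2\pi ik\vartheta}\mid\mathcal G)|\le\exp(-c'\log^2n),\qquad1\le k\le\epsilon n .
$$
The Erdős-Turán inequality states that, for every $K$, the Kolmogorov distance of a law on $[0,1)$ from the uniform law is at most $C(K^{-1}+\sum_{k\le K}|\hat p_k|/k)$, where the $\hat p_k$ are its Fourier coefficients. It gives
$$
\sup_{0\le t\le1}|P(\vartheta\le t\mid\mathcal G)-t|\le C/n.\tag{S11}
$$
The same bound holds if we also condition on any one $\delta^{(r)}$, as this removes a single factor.

In (S10), $l=0$ unless $\vartheta$ is within $Cn^{-4/5}$ of $0$ or $1$. By (S11), that event has probability $O(n^{-4/5})$. Therefore
$$
E|\xi-\phi^\circ\vartheta|=O(n^{-9/5}).
$$
Since $|M_u|\le n^{-2/5}$ outside a negligible event, we may replace $\xi$ by $\phi^\circ\vartheta$ in all four assertions.

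*Step 4: moments.* Using $n/R=v'/(1+H)$ and Step 1,
$$
n\phi^\circ=v_1+v_2\{s-M(x_0)\}-v_1H(x_0)-\lambda v_1s+o_*(n^{-1/2}).\tag{S12}
$$
By (S11), $E(\vartheta\mid\mathcal G)=1/2+O(1/n)$ and $E(\vartheta^2\mid\mathcal G)=1/3+O(1/n)$. This gives $E\xi$ and $E\xi^2$. It also gives $E\xi M_u^2$, after replacing $M_u$ by the $\mathcal G$-measurable variable $M^\circ(\tau^\circ)$.

For $E\xi M_u$, let $X=\phi^\circ(\vartheta-1/2)$. This variable is determined by the history up to $\tau^\circ$, so optional stopping gives, up to negligible terms,
$$
EXM_u=EXM(\tau^\circ)=EXM^\circ(\tau^\circ)+\sum_{r\in\mathcal R}\frac{EX\delta^{(r)}}r=O(n^{-5/2})+O(n^{-3}\log^3n).
$$
The last step uses (S11) for the first term, and its version conditional on $\delta^{(r)}$ for the others. Thus $E\xi M_u=\tfrac12E\phi^\circ M_u+o(n^{-2})$. The result follows from (S12), (S3) and $EM_u=0$. ∎

### S4.2 Proof

**The means.** Put $b=d+M_u$, so that $Eb=Ed$. Since $u\sqrt{G(\tau)}=s(1+\Delta/v_0)^{1/2}$, (S4) gives
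$$
b=s+\frac{s\Delta}{2v_0}-\frac{s\Delta^2}{8v_0^2}+\psi_2s^2\Big(1+\frac\Delta{v_0}\Big)+\psi_3s^3-\frac{v_0+\Delta}{2n}+\xi+O_*(n^{-2}).\tag{S13}
$$
By (S4), (S9) and Lemma 2, $E\Delta=v_1s+O(1/n)$ and $Ed^2=s^2+v_0/n+o(1/n)$. Then (S13) and Lemma 3 give $Ed=s+e_n+O(n^{-3/2})$, where
$$
e_n=(\lambda+\psi_2)s^2+\frac{v_1-v_0}{2n}.
$$
Substituting back into (S9),
$$
E\Delta=v_1(s+e_n)+\frac{v_2}2\Big(s^2+\frac{v_0}n\Big)+\frac{2J_0-v_0-v_0v_1}n+o(n^{-1}).\tag{S14}
$$
Taking expectations in (S13) once more yields
$$
Ed=s+e_n+c_1s^3+c_2s/n+o(n^{-3/2}),
$$
$$
c_1=\frac{\lambda^2}2+3\lambda\psi_2+\psi_3+\frac{v_2}{4v_0},\qquad c_2=\frac{3v_2}4-\frac{5v_1}4+\frac{J_0}{v_0}-\frac12-\frac\omega{8v_0^2}.
$$

With errors $o(n^{-3/2})$, we also have $Eb^2=s^2+2se_n$, $EbM_u=s\chi/(2v_0n)$ and $EM_u^2=(v_0+v_1s)/n$. Since $d=b-M_u$, to the same accuracy
$$
Ed^2=s^2+\frac{v_0}n+2se_n+\Big(v_1-\frac\chi{v_0}\Big)\frac sn,\qquad Ed^3=s^3+\frac{3v_0s}n .
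$$
By (B),
$$
Q(\tau)=m+q\big(d+\tfrac12k_2d^2+\tfrac16k_3d^3\big)+O_*(n^{-2}).\tag{S15}
$$
Therefore
$$
EQ(\tau)=m+q\Big\{s+\frac\eta{2n}+\Big(\lambda+\psi_2+\frac{k_2}2\Big)s^2+c_3s^3+\frac{c_4s}n\Big\}+o(n^{-3/2}),\tag{S16}
$$
where
$$
c_3=c_1+k_2(\lambda+\psi_2)+\frac{k_3}6,\qquad c_4=c_2+\frac{k_2}2\Big(3v_1-\frac{3v_0}2-\frac{J_0}{v_0}\Big)+\frac{k_3v_0}2 .
$$
The case $u=0$ gives $E\hat m_n$. Subtracting the case $u=-z$ from the case $u=z$ gives
$$
E\hat s_n=\bar s_n\Big\{1+\frac{z^2v_0c_3+c_4}n+o(n^{-1})\Big\}.\tag{S17}
$$

**The variance.** Now take $u=0$, so that $b=\xi-(v_0+\Delta)/(2n)+O_*(n^{-2})$. All moment formulas in this paragraph have errors $o(n^{-2})$. Lemmas 2 and 3 and (S14) give
$$
\operatorname{Var}b=\frac{v_1^2}{12n^2},\qquad EbM_0=\frac{v_0(v_1-v_2)-\chi}{2n^2},\qquad EbM_0^2=\frac{v_0(v_1-v_0)}{2n^2},
$$
$$
EM_0^2=\frac{v_0}n+\frac1{n^2}\Big(\frac{v_1^2}2-\frac{3v_0v_1}2+\frac{v_0v_2}2+J_0-v_0\Big).
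$$
It follows that
$$
\operatorname{Var}d=EM_0^2-2EbM_0+\operatorname{Var}b=\frac{v_0}n+\frac1{n^2}\Big(\frac{7v_1^2}{12}-\frac{7v_0v_1}2+\frac{3v_0v_2}2+2J_0-v_0+\frac{v_0^2}2\Big),
$$
$$
\operatorname{Cov}(d,d^2)=-EM_0^3+3EbM_0^2-Eb\,EM_0^2=\frac1{n^2}\Big(4v_0v_1-\frac{5v_0^2}2-J_0\Big).
$$
The normal limit of $\sqrt n\,d$ gives $\operatorname{Var}(d^2)=2v_0^2/n^2$ and $\operatorname{Cov}(d,d^3)=3v_0^2/n^2$. By (S15),
$$
q^{-2}\operatorname{Var}\hat m_n=\operatorname{Var}d+k_2\operatorname{Cov}(d,d^2)+\tfrac14k_2^2\operatorname{Var}(d^2)+\tfrac13k_3\operatorname{Cov}(d,d^3).
$$

Taking square roots, $\sqrt{\operatorname{Var}\hat m_n}=\bar s_n\{1+c_5/n+o(1/n)\}$, where
$$
c_5=\frac{7v_1^2}{24v_0}-\frac{7v_1}4+\frac{3v_2}4+\frac{J_0}{v_0}-\frac12+\frac{v_0}4+\frac{k_2}2\Big(4v_1-\frac{5v_0}2-\frac{J_0}{v_0}\Big)+\frac{k_2^2v_0}4+\frac{k_3v_0}2 .
$$
With (S17), this gives $\beta=z^2v_0c_3+c_4-c_5$. The product $v_0c_3$ is the expression in braces in (2), and
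$$
c_4-c_5=-\frac{(v_1-v_0+k_2v_0)^2}{4v_0}-\frac{v_1^2}{24v_0}-\frac\omega{8v_0^2}.
$$
This proves (2). ∎

## S5 Proof of Proposition 4

### S5.1 Preliminaries

Consider one study of size $n$, and let $\mathcal E=\hat s_n/\bar s_n-1=O_*(n^{-1/4})$. By (S15),
$$
U_n-L_n=q(d_z-d_{-z})\{1+\tfrac12k_2(d_z+d_{-z})\}+O_*(n^{-3/2}).
$$
Combining this with (S9) and (S13) gives
$$
\mathcal E=-\frac{M_z-M_{-z}}{2s_z}+\frac{\xi_z-\xi_{-z}}{2s_z}+\frac\zeta{2v_0}-k_2M(x_0)+o_*(n^{-1/2}).
$$
Optional stopping and Lemma 2 give, with errors $O(n^{-2})$,
$$
E(M_z-M_{-z})M_0=EM_0^2-EM_{-z}^2=v_1s_z/n .
$$
By Lemma 3 and (S5), $E\xi_{\pm z}M_0=o(n^{-3/2})$. Using (S3) and $\hat m_n-m=-qM_0+O_*(1/n)$, we obtain
$$
nE\,\mathcal E(\hat m_n-m)\to q\Big(\frac{v_1}2-\frac\chi{2v_0}+k_2v_0\Big).
$$
Also $nE\,\mathcal E^2(\hat m_n-m)\to0$, by the asymptotic independence in Proposition 2(a) and uniform integrability.

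Let $w^*=\hat s_n^{-2}$ if $|\mathcal E|\le1/2$, and let $w^*=0$ otherwise. Then $w^*=\hat s_n^{-2}$ outside a negligible event, and
$$
w^*=(n/V)\{1-2\mathcal E+3\mathcal E^2+O_*(n^{-3/4})\}.
$$
Together with Proposition 3, this gives
$$
V\,Ew^*(\hat m_n-m)\to q\Big(\frac\eta2-v_1+\frac\chi{v_0}-2k_2v_0\Big)=\kappa.\tag{S18}
$$

### S5.2 Proof

All remainders are uniform over the studies, because there are finitely many models and $n\le n_i\le Cn$.

(a) Since $N\le n^C$, with probability tending to one $w_i=w_i^*$ for all $i$. Let $\mathcal I=\sum_in_i/V_i$, which is of exact order $Nn$. Then $\sum_iw_i^*/\mathcal I\to1$ in $L^1$.

The variables $w_i^*(\hat m_i-m)$ are independent. By (S18), their means are $\kappa_i/V_i+o(1)$. Their variances are $(n_i/V_i)\{1+o(1)\}$, and their fourth moments are $O(n^2)$. Lyapunov's theorem gives the stated representation.

The nonrandom shift in that representation is $O(\sqrt{N/n})$. It has exactly this order when $N^{-1}\sum_i\kappa_i/V_i$ is bounded away from zero. Along any subsequence on which the shift tends to $t\in[-\infty,\infty]$, the coverage tends to $P(|Z+t|\le z)$. This equals $1-\alpha$ only for $t=0$, and it equals zero for infinite $t$. The coverage statements follow.

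(b) By (S16), a study of size $n$ has
$$
E(U_n+L_n-2\hat m_n)=\frac{qz^2(v_1+2\psi_2v_0+k_2v_0)}n+o(n^{-3/2}).
$$
With Proposition 3, this proves Remark 2. For untransformed intervals $\psi_2=-1/2$, so $E\tilde\theta-m=o(n^{-3/2})$.

By (S8) and (S5), $\tilde m_i-\hat m_i=O_*(n^{-3/4})$. Thus $\tilde m_i$ has variance $(V_i/n_i)\{1+o(1)\}$ and fourth central moment $O(n^{-2})$. By Lyapunov's theorem, $\tilde\theta$ is asymptotically normal about its mean, with variance asymptotic to $\sum_in_iV_i/(\sum_in_i)^2$. Since $n_i\hat s_i^2\to V_i$ in $L^1$, the ratio of $\widehat{\rm SE}(\tilde\theta)^2$ to this variance tends to one in probability.

The standard error is of exact order $(Nn)^{-1/2}$. The standardized bias is therefore $o(\sqrt N/n)$, which tends to zero when $N=O(n^2)$. ∎
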